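# The Learning Rules Realized by Generalized Belief Transport with Auxiliary Hypotheses and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Belief Transport (GBT) arranges models of learning in a cube, indexed by the three penalties $\epsilon=(\epsilon_P,\epsilon_\eta,\epsilon_\theta)$ of unbalanced optimal transport. For every interior point of the cube, we determine exactly which maps from histories to beliefs GBT can reproduce, to any accuracy, for all time, and in the presence of small numerical errors. The learner has a fixed data marginal, and may use auxiliary hypotheses and auxiliary data that are never presented. If $\epsilon_\eta\epsilon_\theta\le\epsilon_P(\epsilon_P+\epsilon_\eta)$, the realizable rules are exactly those with fading memory. Otherwise they are exactly the uniform limits of finite-state rules that come to rest whenever one observation is repeated. Consequently, at every interior point, a suitable learner tracks any given stationary finite-valued environment almost as well as the optimal filter. Over a bounded number of rounds, every rule can be approximated whenever $\epsilon_\eta,\epsilon_\theta>0$ and $0<\epsilon_P<\infty$, including at the point of cooperative inference.

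## 1 Introduction

Wang et al. [2023] proposed GBT as a space in which models of learning can be located and compared. They showed that it contains Bayesian, frequentist, cooperative and discriminative learners. They also observed in simulations that interior learners follow a periodic environment in which a Bayesian learner freezes. This leaves a basic question about the framework: which learners does the space contain, and which does it exclude?

We answer this question for the whole interior of the cube. We treat the cost matrix as internal to the learner, so it may involve finer hypotheses than the learner reports and more data than the learner sees. Our contributions are the following.

- Every GBT update descends an energy attached to the current observation (Proposition 1).
- Above an explicit surface in the cube, the resulting ban on cycling under a repeated observation is the only restriction on finite-state behavior. On and below the surface, the only restriction is fading memory (Theorem 2).
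- Over a bounded number of rounds there is no restriction, even for cooperative inference (Theorem 3).

The main work is the construction behind Theorem 2. It runs an automaton at one GBT update per observation, forever, with no clock symbols, however close $\epsilon$ is to the surface.

## 2 Generalized Belief Transport and Learning Rules

**Belief transport.** Let $\mathcal D$ and $\mathcal H$ be finite sets of data and hypotheses. Let $C$ be a cost matrix with finite entries, and let $\eta\in\mathcal P(\mathcal D)$ and $\theta\in\mathcal P(\mathcal H)$ be positive. The plan $P^\epsilon(C,\eta,\theta)$ minimizes

$$\langle C,P\rangle-\epsilon_PH(P)+\epsilon_\eta \mathrm{KL}(P\mathbf 1|\eta)+\epsilon_\theta \mathrm{KL}(P^T\mathbf 1|\theta),$$

where an infinite penalty is a constraint. Throughout, $0<\epsilon_P<\infty$. Put

$$K=e^{-C/\epsilon_P},\qquad a=\frac{\epsilon_\eta}{\epsilon_\eta+\epsilon_P},\qquad b=\frac{\epsilon_\theta}{\epsilon_\theta+\epsilon_P},$$

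with $a=1$ or $b=1$ when the corresponding penalty is infinite. The plan is $\mathrm{diag}(u)K\,\mathrm{diag}(v)$, where entrywise [Chizat et al., 2018]

$$u=(\eta/Kv)^a,\qquad v=(\theta/K^Tu)^b. \tag{1}$$

**Learners.** Fix a finite set $\Sigma$ of observations and a finite set $\mathcal Y$ of answers. A *learner* consists of $\mathcal D\supseteq\Sigma$, $\mathcal H$, $C$, a fixed $\eta$, a positive prior $\theta_0$, and a label in $\mathcal Y$ for each hypothesis. Elements of $\mathcal D\setminus\Sigma$ are alternatives that the learner considers but is never shown.

**Algorithm 1** Sequential GBT with reports

> **input:** a learner, $\epsilon$, observations $\sigma_1,\sigma_2,\ldots\in\Sigma$
> **for** $k=1,2,\ldots$ **do**
> &emsp; $\theta_k\leftarrow$ row $\sigma_k$ of $P^\epsilon(C,\eta,\theta_{k-1})$, normalized
> &emsp; **report** the total $\theta_k$-probability of each label
> **end for**

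Write $\|z\|_o=\max_jz_j-\min_jz_j$. In a *$\rho$-run*, each $\log\theta_k$ may differ from the logarithm of the exact update of $\theta_{k-1}$ by a vector $z$ with $\|z\|_o\le\rho$.

**Rules.** A *history* is a finite word $w$ over $\Sigma$. Let $[w]_W$ denote its last $W$ letters, padded on the left with blanks if necessary. A *rule* is any map $F$ from nonempty histories to $\mathcal P(\mathcal Y)$.

A rule is *realizable at $\epsilon$* if, for every $\delta>0$, there are a learner and a $\rho>0$ such that every $\rho$-run on every nonempty $w$ ends with a report within $\delta$ of $F(w)$ in $\ell^1$. Realizable rules are closed under uniform limits.

A rule has *fading memory* if

$$\sup\{\|F(w)-F(w')\|_1:[w]_W=[w']_W\}\to0\quad\text{as }W\to\infty .$$

It is *finite-state* if $F(w)$ is a function of the state $q(w)$ reached by a deterministic finite automaton. The automaton *settles* if, for some $m\ge2$, the words $\sigma^{m-1}$ and $\sigma^m$ act identically on all states, for every letter $\sigma$. A *settling rule* is a finite-state rule computed by such an automaton. The condition concerns single letters only: longer words may permute states.

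## 3 Sequential GBT: The Space of Rules

### 3.1 Characterization

**Proposition 1.** *Fix a learner and let $\epsilon_\theta>0$. For each datum $\sigma$ there is a continuous function $\Psi_\sigma$ on positive beliefs that strictly decreases whenever observing $\sigma$ changes the belief.*

For $\epsilon_\theta<\infty$ define

$$\kappa=\frac{ab}{1-b}=\frac{\epsilon_\eta\epsilon_\theta}{\epsilon_P(\epsilon_P+\epsilon_\eta)},$$

which equals $\epsilon_\theta/\epsilon_P$ when $\epsilon_\eta=\infty$.

**Theorem 2.** *Let $0<\epsilon_\theta<\infty$ and $0<\epsilon_\eta\le\infty$.*

*(a) If $\kappa\le1$, a rule is realizable if and only if it has fading memory.*

*(b) If $\kappa>1$, a rule is realizable if and only if it is a uniform limit of settling rules.*

*(c) If $\kappa>1$, a finite-state rule is realizable if and only if it is a settling rule.*

*Parts (a) and (c) remain true if accuracy is required only of exact runs.*

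Thus the interior of the cube carries only two classes of behavior. They cannot be separated in a bounded number of rounds.

**Theorem 3.** *Let $\epsilon_\eta,\epsilon_\theta\in(0,\infty]$. For every rule $F$, horizon $k_0$ and $\delta>0$, some learner reports within $\delta$ of $F(w)$ on all nonempty histories of length at most $k_0$.*

**Remark:** The assumption $\epsilon_\eta>0$ matters. At $\epsilon_\eta=0$, the log-belief after $k$ rounds is $b^k\log\theta_0$ plus a fixed linear function of the $b$-discounted letter counts, up to normalization. For $b=1$ this is Bayesian inference, which ignores order. For $\frac12\le b<1$ and $|\Sigma|\ge2$, an expansion $1=\sum_{t\ge1}e_tb^t$ with $e_t\in\{0,1\}$ gives equally long histories with different last letters and arbitrarily close discounted counts. In neither case can the learner even report its last observation.

### 3.2 Drift and state tracking

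**Corollary 4.** *Let $\epsilon$ be as in Theorem 2, and let $(h_k,\sigma_k)_{k\in\mathbb Z}$ be a stationary process in $\mathcal Y\times\Sigma$. For every $\delta>0$ there is a learner, depending on the process, whose report at every round $k\ge1$ is within $\delta$ of $\mathbb P(h_k\in\cdot\mid\sigma_1,\ldots,\sigma_k)$ in expected $\ell^1$ distance.*

This covers stationary hidden Markov environments and periodic teachers with uniformly random phase. Since $h_k$ may be a future state of the environment, the learner can also anticipate drift.

Identify a language $\mathcal L$ of nonempty words with the rule that answers yes or no with certainty.

**Corollary 5.** *Let $\epsilon$ be as in Theorem 2. If $\kappa\le1$, then $\mathcal L$ is realizable exactly when membership is determined by $[w]_W$ for some $W$. If $\kappa>1$, then $\mathcal L$ is realizable exactly when it is regular and there is $m\ge1$ such that*

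$$w\sigma^mw'\in\mathcal L\iff w\sigma^{m+1}w'\in\mathcal L\qquad\text{for all words }w,w'\text{ and letters }\sigma .$$

For example, when $\kappa>1$ a learner can track the parity of the number of changes of observation, but not the parity of the number of occurrences of one observation. It can also track any finite automaton whose inputs are separated by a pause symbol. Indeed, an automaton that reads one letter and then waits for a pause settles.

## 4 Related Work

Wang et al. [2020, 2023] study the convergence of sequential cooperative inference and GBT for a given cost matrix. We ask which behaviors arise as the matrix varies. For Bayesian learning, related questions are studied by Shmaya and Yariv [2016], who allow unrestricted conjectures about the experiment, and by Chauvin [2021], whose axioms include commutativity of updates.

The closest analogue of Corollary 5 is due to Šíma and Wiedermann [1998]. They characterize the languages of symmetric Hopfield networks by a settling condition on repeated two-letter blocks. Sarrof et al. [2024] characterize the regular languages modeled by a class of state space models. Universal approximation of fading-memory maps is known for Volterra series [Boyd and Chua, 1985] and echo state networks [Grigoryeva and Ortega, 2018]. In those models the gain is a design choice. In the interior of the GBT cube, one update stretches $\|\cdot\|_o$ by at most $b/(1-ab)$ whatever the cost, and in Theorem 2(b) this bound can be arbitrarily close to $1$.

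Several ingredients are borrowed. The contraction estimate behind necessity in Theorem 2(a) is standard [Birkhoff, 1957; Chizat et al., 2018]. Proposition 1 identifies the update as a step of the concave–convex procedure [Yuille and Rangarajan, 2003]. Extracting an automaton from a noise-tolerant system follows Casey [1996] and Maass and Orponen [1998]. Lemma S.2 adapts the extension formula of McShane [1934] to Eq. (1), where the same matrix carries influence in both directions.

## 5 Proofs

**Notations.** Write $x=\log\theta$ and $y=\log v$. For a learner, both are taken modulo constant vectors, so normalizing $\theta$ or $\eta$ has no effect. Eq. (1) becomes

$$y=b\,(x-\mathcal N(y)),\qquad \mathcal N(y)=\log K^T(\eta/Ke^y)^a. \tag{2}$$

Let $w^{-t}$ be $w$ with its last $t$ letters deleted. It is empty if $t\ge|w|$.

**Lemma S.1.** *Let $b>0$. Eq. (2) has a unique solution $y=V(x)$, the map $V$ is a homeomorphism, and the update is $U_\sigma(x)=V(x)+\log K_{(\sigma,\_)}$. There is $\chi<1$, depending only on $K$, such that*

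$$\|V(x)-V(x')\|_o\le\frac{b\,\|x-x'\|_o}{1-ab\chi},\qquad \|V(x)-y\|_o\le\frac{\|y-b(x-\mathcal N(y))\|_o}{1-ab\chi}. \tag{3}$$

*If $b<1$, every sufficiently large ball about $0$ is mapped into itself by all $U_\sigma$.*

*Proof.* For a positive matrix $K$, the map $y\mapsto\log Ke^y$ contracts $\|\cdot\|_o$ by a factor $\chi<1$ [Birkhoff, 1957]. The corresponding map for $K^T$ is nonexpansive, so $\mathcal N$ is $a\chi$-Lipschitz. The contraction principle gives existence, uniqueness and Eq. (3). The inverse of $V$ is $y\mapsto y/b+\mathcal N(y)$.

With $c_K=\max_i\|\log K_{(i,\_)}\|_o$ we have $\|\mathcal N(y)\|_o\le c_K$. Hence $\|U_\sigma x\|_o\le b\|x\|_o+2c_K$. □

### 5.1 What no learner can do

*Proof of Proposition 1.* Define

$$\mathcal G(y)=\frac1{1-a}\log\sum_i\eta_i^a(Ke^y)_i^{1-a}\quad(a<1),\qquad \mathcal G(y)=\sum_i\eta_i\log(Ke^y)_i\quad(a=1).$$

Each $\log(Ke^y)_i$ is strictly convex along nonconstant directions, hence so is $\mathcal G$. Its gradient $\pi=\nabla\mathcal G(y)$ is the probability vector proportional to $e^{y+\mathcal N(y)}$.

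Put $\beta=(1-b)/b\ge0$, $c=\log K_{(\sigma,\_)}$ and $\mathcal A=\langle\pi,y\rangle-\mathcal G(y)$. At $y=V(x)$, set

$$\Psi_\sigma=\langle\pi,\log\pi-c\rangle+(\beta-1)\mathcal A .$$

This is unchanged by adding a constant to $y$.

Let primes denote values after observing $\sigma$. Eq. (2) gives $x'=\log\pi'+\beta y'$, while the update gives $x'=y+c$. So $\log\pi'+\beta y'-y-c$ is a constant vector. Convexity of $\mathcal G$ gives

$$\langle y',\pi-\pi'\rangle\le\mathcal A-\mathcal A'\le\langle y,\pi-\pi'\rangle .$$

Therefore

$$\Psi_\sigma-\Psi_\sigma'\ \ge\ \mathrm{KL}(\pi|\pi')+\langle\log\pi'-c+\beta y'-y,\ \pi-\pi'\rangle=\mathrm{KL}(\pi|\pi').$$

By strict convexity, $\pi=\pi'$ forces $y=y'$, and so $x=x'$. □

*Proof of Theorem 2, necessity.* Fix a learner and a compact invariant ball $X$ containing $x_0=\log\theta_0$.

**(a)** If $\kappa\le1$, then $b\le1-ab$, so $b/(1-ab\chi)<1$. All $U_\sigma$ are strict contractions of $X$, and the exact reports have fading memory. This property passes to uniform limits.

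**(b)** Suppose all $\rho$-runs are $\delta$-accurate for $F$. By Proposition 1 and compactness there is $\zeta>0$ such that, for all $x\in X$ and $\sigma\in\Sigma$,

$$\|U_\sigma x-x\|_o\ge\rho\quad\Longrightarrow\quad\Psi_\sigma(U_\sigma x)\le\Psi_\sigma(x)-2\zeta. \tag{4}$$

Choose a finite set $Q\subset X$ containing $x_0$, so fine that rounding to $Q$ moves points by at most $\rho$ and changes each $\Psi_\sigma$ by at most $\zeta$. Let $\sigma$ fix $x\in Q$ if $\|U_\sigma x-x\|_o<\rho$. Otherwise let it send $x$ to the rounding of $U_\sigma x$.

Every run of this automaton is a $\rho$-run, so its reports are within $\delta$ of $F$. Every change of state under $\sigma$ lowers $\Psi_\sigma$, so the automaton settles.

**(c)** Eq. (4) holds for every $\rho>0$ with some $\zeta>0$. Hence, along an exact run that repeats $\sigma$, the distance between consecutive log-beliefs tends to zero. By Eq. (3) this remains true after appending a fixed word $w'$. So any uniform limit $F$ of exact reports satisfies

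$$\|F(w\sigma^{k+1}w')-F(w\sigma^kw')\|_1\to0 .$$

If $F$ is finite-state, all reachable states on a $\sigma$-cycle therefore give the same answer after every continuation. In the minimal automaton they coincide, so that automaton settles. □

### 5.2 Two lemmas

When $\log K$ is large, the sums in $\mathcal N$ behave like maxima. The first lemma programs this limiting map.

**Lemma S.2.** *Let $0<a\le1$, and let $\mathcal R$ be a nonempty bounded set of pairs $(y,f)$ of vectors with a common finite index set. Define the levels $\ell=y-af$. Suppose that for each $(y,f)\in\mathcal R$ and each index $j$ there is an index set $A\ni j$ such that*

$$a(f_l'-f_l)\le a\max_{l'\in A}(y'_{l'}-y_{l'})+\ell_l-\ell_j\qquad\text{for all }l\in A,\ (y',f')\in\mathcal R. \tag{5}$$

*Then for every $\xi>0$ there are a finite matrix $\Gamma$ and row weights $\nu$ such that*

$$N_l(y):=\max_i\Big[\nu_i+\Gamma_{il}-a\max_{l'}(\Gamma_{il'}+y_{l'})\Big]$$

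*satisfies $\|N(y)+af\|_\infty\le\xi$ on $\mathcal R$. Finitely many rows of $\Gamma$ may be prescribed.*

*Proof.* Take a finite $\xi/2$-net of $\mathcal R$ in the sup norm. For each net point $(y,f)$ and each $j$, create a row with weight $\nu=\ell_j$ and entries $-y_l$ for $l\in A$. At $(y',f')\in\mathcal R$, its contribution to $N_l$ for $l\in A$ is

$$\ell_j-y_l-a\max_{l'\in A}(y'_{l'}-y_{l'}),$$

which is at most $-af'_l$ by Eq. (5).

Make the entries outside $A$ so negative that, on $\mathcal R$, they never attain the inner maximum and contribute less than $-af_l'$. Give the prescribed rows weights so negative that they also contribute less than $-af_l'$. Then $N(y')\le-af'$ on $\mathcal R$.

Conversely, use the row of $j$ and a net point within $\xi/2$ of $(y',f')$. It contributes at least $-af_j-a\xi/2\ge-af_j'-\xi$ to $N_j(y')$. □

For $l=j$, Eq. (5) says that $f_j$ can be read from the coordinates in $A$. For $l\ne j$, it holds when $l$ has a much higher level than $j$. So information flows from high levels to low levels.

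The second lemma encodes the state of an automaton so that a slowly decaying trace amplifies it, even if the state changes every round.

Fix a settling automaton with state set $Q$ and constant $m$. Call a nonempty history *active* if $[w]_m$ is not constant. Then $q(w)=q(w^{-1})$ whenever $w$ is inactive. Let $\tau(w)\in\mathbb Z_L$ count the active prefixes of $w$, and put

$$s(w)=(\tau(w),q(w))\in S=\mathbb Z_L\times Q .$$

Let $E$ consist of the following integer-valued functions on $S$: the functions $\pm\mathbf 1_J$ for $J\subseteq S$, and $\pm\mathrm{dist}(\tau,i)$ for $i\in\mathbb Z_L$, where dist is circular distance. For $s\ne s'$,

$$\Delta(s,s'):=\max_{\phi\in E}\big(\phi(s')-\phi(s)\big)=\max\{1,\mathrm{dist}(\tau,\tau')\}\le L .$$

Define the trace $Y_\phi(w)=ab\sum_{t\ge0}b^t\phi(s(w^{-t}))$.

**Lemma S.3.** *Let $1<\lambda<\kappa$. There are $R$, $L$ and $W>m$, with $\kappa b^R\le ab/2$, such that the following hold whenever $[w]_W=[w']_W$ and $s(w)\ne s(w')$.*

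*(i) $\max_{\phi\in E}\big(Y_\phi(w')-Y_\phi(w)\big)\ge\lambda\,\Delta(s(w),s(w'))$.*

*(ii) After exchanging $w$ and $w'$ if necessary, $s(w^{-t})\ne s(w')$ for $0\le t<R$.*

*(iii) If $[w]_W$ is constant and $d=\phi(s(w'))-\phi(s(w))>0$, then $Y_\phi(w')-Y_\phi(w)\ge\lambda d$.*

*Proof.* We choose $R$ large, then $L>6R$ large, then $W>R+m$ large.

Since $w\ne w'$, both have length at least $W$. For $t\le W-m$, the histories $w^{-t}$ and $w'^{-t}$ are both active or both inactive. So the difference of their counters is constant over this range.

**Case 1: $\tau(w)=\tau(w')$.** Then $q(w)\neq q(w')$, and determinism gives $q(w^{-t})\ne q(w'^{-t})$ for $t<R$. Let $J=\{s(w'^{-t}):t<R\}$.

Suppose $s(w^{-t})=s(w'^{-t'})$ with $t,t'<R$. Then $\tau(w^{-t})=\tau(w^{-t'})$. As $R<L$, no active step lies between these two prefixes. Hence $q(w^{-t'})=q(w^{-t})=q(w'^{-t'})$, a contradiction.

Thus $s(w^{-t})\notin J$ for $t<R$, which proves (ii). The traces of $\mathbf 1_J$ differ by at least $\kappa(1-2b^R)\ge\lambda$, which proves (i).

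**Case 2: $\tau(w)\ne\tau(w')$.** Since $E=-E$, statement (i) is symmetric in $w$ and $w'$. So assume $\tau(w')=\tau(w)+D$ with $1\le D\le L/2$. For $t<R$, the counter $\tau(w^{-t})$ lies in the arc from $\tau(w)-R$ to $\tau(w)$. This proves (ii).

Take $\phi=\mathrm{dist}(\cdot,\tau(w)-R)$ and consider $\phi(s(w'^{-t}))-\phi(s(w^{-t}))$.

- For $t<R$, it equals $D$ if $D\le L/2-R$, and is at least $D-2R$ otherwise.
- For $R\le t\le W-m$, it is at least $-D$.
- For larger $t$, it is at least $-L$.

Summing gives

$$Y_\phi(w')-Y_\phi(w)\ge\kappa D\Big[(1-b^R)\Big(1-\frac{4R}{L-2R}\Big)-b^R-Lb^{W-m}\Big]\ge\lambda D,$$

which proves (i).

For (iii), both states are constant over $0\le t\le W-m$, and $d\ge1$. So the traces differ by at least $\kappa d\,(1-(L+1)b^{W-m})\ge\lambda d$. □

### 5.3 Construction of the learner

*Proof of Theorem 2, sufficiency.* A fading-memory rule is a uniform limit of rules that depend only on $[w]_W$. It therefore suffices to treat two cases.

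- **Case A.** $F(w)$ is a function of $q(w)=[w]_W$, and $\kappa$ is arbitrary.
- **Case B.** $F$ is a settling rule, and $\kappa>1$.

In Case B, fix $1<\mu<\lambda<\kappa$, take $R,L,W$ from Lemma S.3, and choose $n$ with $\mu^{n+1}ab^2/2\ge L+1$. Note that $\kappa>1$ forces $b>\frac12$, so $\beta=(1-b)/b<1$.

The plan in Case B is to amplify the state as it passes down a chain of registers. Couriers, whose levels are raised and lowered by the observations, carry it back to the top. When the input is constant the couriers stop. By then the state has settled, and the top registers hold it by themselves.

**Step 1: Units.** A *unit* $j$ consists of bounded functions $y_j$ on histories, $f_j$ on nonempty histories, and $c_j$ on $\Sigma$, satisfying

$$y_j(w\sigma)=b\,\big(y_j(w)+c_j(\sigma)\big)+ab\,f_j(w\sigma). \tag{6}$$

This is Eq. (2) with $-af$ in place of $\mathcal N$, and it determines $f_j$ from $y_j$ and $c_j$. The unit has *score* $x_j(w\sigma)=y_j(w)+c_j(\sigma)$ and *level* $\ell_j=y_j-af_j$.

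Adding constants $p$, $p'$ and $\beta p-ap'$ to $y_j$, $f_j$ and $c_j$ preserves Eq. (6). It shifts the level by $p-ap'$ and the score by $p/b-ap'$. Since $a>0$ and $b<1$, we can shift level and score independently. Differences between histories are unaffected.

**Step 2: Working units.** We define three kinds of working unit, each with a set of *sources* at every nonempty history. Case A uses only the first kind, with no sources.

*Answer units* $(q,\sigma)$. With $\gamma=ab/2$, let

$$y(w)=\gamma\mathbf 1\{q(w)=q\},\qquad c(\sigma')=\gamma\mathbf 1\{\sigma'=\sigma\}.$$

Then $f(w)$ depends only on $q(w^{-1})$ and the last letter. For a fixed last letter it varies by at most $1$. In Case B the sources are the registers of layer $0$.

*Registers* $(i,\phi)$, for layers $0\le i\le n$ and $\phi\in E$. Let

$$c=0,\qquad y(w)=\mu^iY_\phi(w^{-1}),\qquad f(w)=\mu^i\phi(s(w^{-1})).$$

For $i\ge1$ the sources are the registers of layer $i-1$. For $i=0$ they are the couriers with $\omega=[w^{-2}]_W$ if $[w^{-2}]_W\ne[w^{-1}]_W$, and there are none otherwise.

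*Couriers* $(\omega,s,\pm)$, for padded words $\omega$ of length $W$ and $s\in S$. Put

$$z(w)=\mathbf 1\{[w]_W=\omega\},\qquad e(w)=z(w^{-1})\mathbf 1\{s(w)=s\}.$$

For a constant $G$ chosen below, let $c=0$ and

$$y(w)=\pm\mu^{n+1}ab\sum_{t\ge0}b^te(w^{-t})-Gz(w),\qquad f(w)=\pm\mu^{n+1}e(w)-G\,\frac{z(w)-bz(w^{-1})}{ab}.$$

The courier is *low* at $w$ if $z(w^{-1})=1$, and *high* otherwise. The terms containing $G$ contribute $G(\beta z(w)-z(w^{-1}))$ to its level. This is at most $-G(1-\beta)$ when it is low, and at least $0$ when it is high.

A low courier has the registers of layer $n$ as sources. A high courier has none. Couriers that are sources of layer $0$ are high.

**Step 3: Each unit can read what it needs.** Put $g=1$ in Case A and $g=\min\{1,\lambda-\mu\}$ in Case B.

**Claim**: Let $w,w'$ be nonempty with $[w]_{W+2}=[w']_{W+2}$, and let $j$ be a working unit with $f_j(w')>f_j(w)$. Then some $l$, equal to $j$ or a source of $j$ at $w$, satisfies

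$$y_l(w')-y_l(w)\ge f_j(w')-f_j(w)+g .$$

In Case A all $f_j$ agree at $w$ and $w'$, so there is nothing to prove. The same is true in Case B if $s(w^{-1})=s(w'^{-1})$.

Otherwise apply Lemma S.3 to $w^{-1}$ and $w'^{-1}$, and write $\Delta=\Delta(s(w^{-1}),s(w'^{-1}))\ge1$. By (i), each layer $i$ contains a register whose $y$ increases by at least $\mu^i\lambda\Delta\ge\mu^{i+1}\Delta+g$. This proves the Claim for layers $1,\ldots,n$, for low couriers and for answer units. A high courier has $f_j(w')=f_j(w)$.

It remains to treat layer $0$. If $[w^{-2}]_W=[w^{-1}]_W$, this window is constant, and (iii) proves the Claim with $l=j$.

If not, let $\omega=[w^{-2}]_W$. By (ii), one of the two histories was in a state $s$ one round ago that the other did not occupy $1,\ldots,R$ rounds ago. Consider the couriers $(\omega,s,\pm)$. Their sums $\sum_tb^te$ have no term at $t=0$. One sum contains the term $t=1$, and the other has no terms with $t\le R$. Also $z(w)=z(w')$. So for a suitable sign,

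$$y_l(w')-y_l(w)\ge\mu^{n+1}(ab^2-\kappa b^{R+1})\ge\mu^{n+1}ab^2/2\ge L+1 .$$

As $f_j(w')-f_j(w)\le L$, the Claim follows.

**Step 4: Detectors, reference and levels.** Choose distinct numbers $b_1,b_2,\ldots\in(b,\frac{1+b}2]$ of the form $b_i=b/(1-ab\alpha_i)$ with $0<\alpha_i\le1$. For $B>0$, the *detector* $(i,\sigma,\pm)$ has $c(\sigma')=\pm B\mathbf 1\{\sigma'=\sigma\}$ and

$$y(w)=\pm B\sum_{t\ge1}b_i^{\,t}\,\mathbf 1\{\text{the }t\text{-th last letter of }w\text{ is }\sigma\},\qquad f=\alpha_iy .$$

These satisfy Eq. (6).

A nonzero power series with bounded coefficients has finitely many zeros in $[b,\frac{1+b}2]$. Hence any two distinct left-infinite strings of letters and blanks are separated by some detector. The pairs of strings that differ in their last $W+2$ places form a compact set. So finitely many detectors separate all such pairs, with a uniform margin proportional to $B$. Keep these detectors, with both signs. Add one *reference* unit, whose functions are constant.

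Let $\alpha_j$ be the coefficient above if $j$ is a detector, and $0$ otherwise. Put $r=\min\{g,\gamma\}/4$. The *tube* of $w$ consists of the vectors $y$ with $\|y-y(w)\|_\infty\le r$ whose reference coordinate is exact. Let $\mathcal R$ consist of all pairs $(y,f)$ with $y$ in the tube of a nonempty $w$ and

$$f_j=f_j(w)+\alpha_j\big(y_j-y_j(w)\big). \tag{7}$$

We now fix the remaining constants, in the following order.

1. Ignore the terms containing $G$. Let $Z_0$ bound the oscillation of every working $f_j$ and the absolute value of every working level on $\mathcal R$. Put $Z=3Z_0$.
2. In Case B, lower the levels of layer $i$ by $(i+1)Z$ and those of the answer units by $2Z$. Take $G=(n+2)Z/(1-\beta)$. Now every source has level at least $Z_0$ above the unit that reads it.
3. Take $B$ so large that, for configurations whose histories have different windows $[\cdot]_{W+2}$, the largest detector increment $y'_l-y_l$ exceeds the full oscillation of every working $f_j$.
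4. Raise the detector levels above all working levels by more than the oscillation of any detector's $f_j$ on $\mathcal R$. Then raise the reference level above all others.
5. Keeping levels fixed, raise the scores of all answer units by one constant, so that they always exceed all other scores by $1$.

We verify Eq. (5). For the reference, take $A=\{j\}$. For a detector, let $A$ consist of $j$ and the reference. For a working unit, let $A$ consist of $j$, its sources, all detectors and the reference. Because $A$ contains the reference, the maximum in Eq. (5) is nonnegative.

If $l$ is the reference, the left side is $0$ and $\ell_l\ge\ell_j$. If $l=j$ is a detector, use $\alpha_j(y_j'-y_j)\le\max\{0,y_j'-y_j\}$. If $l$ is a detector and $j$ is working, use item 4.

Finally let $l$ and $j$ both be working units. If the two windows $[\cdot]_{W+2}$ differ, use item 3 and $\ell_l\ge\ell_j$. If they agree, the terms containing $G$ cancel in $f_l'-f_l$. For $l\ne j$, Eq. (5) then follows from item 2. For $l=j$, it follows from the Claim and $2r\le g$.

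**Step 5: The learner.** Apply Lemma S.2, prescribing the rows $c(\sigma)$ for $\sigma\in\Sigma$. All other rows are auxiliary data. Repeat every column $M$ times, and set

$$K=e^{T\Gamma},\qquad \eta_i\propto e^{T\nu_i/a}.$$

Label the copies of the answer unit $(q,\sigma)$ in proportions within $|\mathcal Y|/M$, in $\ell^1$, of the output that follows $\sigma$ from state $q$. Label the other hypotheses arbitrarily. Identify vectors on units with vectors that are constant on copies, and choose the prior so that $V(x_0)=Ty(\varnothing)$.

Below, $O(1)$ may depend on $\epsilon$ and the size of $K$, but not on $T$ or the round. A log-sum-exp exceeds the maximum by at most the logarithm of the number of terms. Hence, modulo constants,

$$\mathcal N(Ty)=TN(y)+O(1). \tag{8}$$

Consider a $\rho$-run with $\rho\le1$. Copies have identical columns, so Eq. (2) multiplies the difference of their log-beliefs by $b$. These differences therefore never exceed $\rho/(1-b)$.

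Let $\bar y_k$ be $V(x_k)/T$, read on one fixed copy of each unit and normalized so that the reference coordinate is exact. We show by induction that $\bar y_k$ lies in the tube of the current history $w$. This holds for $k=0$.

If the next observation is $\sigma$, then modulo constants

$$x_{k+1}=T\big(\bar y_k+c(\sigma)\big)+O(1). \tag{9}$$

Define

$$\hat y_j=y_j(w\sigma)+\frac{b}{1-ab\alpha_j}\big(\bar y_{k,j}-y_j(w)\big).$$

This lies in the tube of $w\sigma$, within $\frac{1+b}2r$ of its center. With $\hat f$ given by Eq. (7), Eq. (6) yields $\hat y=b(\bar y_k+c(\sigma))+ab\hat f$. Lemma S.2 and Eqs. (8) and (9) now give

$$\big\|T\hat y-b\big(x_{k+1}-\mathcal N(T\hat y)\big)\big\|_o\le2T\xi+O(1).$$

By Eq. (3),

$$\|\bar y_{k+1}-y(w\sigma)\|_\infty\le\frac{1+b}2\,r+\frac{2\xi}{1-ab}+O(1/T).$$

Take $\xi=(1-ab)(1-b)r/8$. For large $T$ the right side is below $r$, which completes the induction.

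The score of the answer unit $(q(w),\sigma)$ exceeds all other scores at $w\sigma$ by at least $\gamma$. By Eq. (9), its copies lead all other hypotheses in log-belief by at least $T\gamma/2-O(1)$. Their beliefs agree with one another up to a factor $e^{\rho/(1-b)}$. Taking $M$ large, then $T$ large, then $\rho$ small makes every report $\delta$-accurate. □

**Remark:** When $\epsilon_\eta<\infty$, any positive marginal $\eta'$ on $\mathcal D$ can be used. Multiply row $i$ of $K$ by $t_i$, where $(\eta_i')^at_i^{1-a}=\eta_i^a$. This changes neither $\mathcal N$ nor the posteriors. In particular, the marginal may be uniform, or may give the auxiliary data arbitrarily small total mass.

### 5.4 Bounded horizons and the corollaries

*Proof of Theorem 3.* On histories of length at most $k_0$, every rule agrees with a function of $[w]_{k_0}$. So Theorem 2 covers $b<1$. Let $b=1$.

**Step 1: Any two histories $w\ne w'$ can be separated.** Take two hypotheses and two auxiliary rows $(2,1)$ and $(1,2)$ of equal weight. Give each $\sigma\in\Sigma$ the row $(e^{c_\sigma},1)$ and weight $\zeta$. The fixed point in Eq. (2) is continuous in $\zeta\ge0$, because the contraction is uniform. So it suffices to separate the histories at $\zeta=0$.

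There the log-odds evolve by $t\mapsto t+\psi(t)+c_\sigma$. The function $\psi$ is bounded and independent of the $c_\sigma$. By Eq. (1),

$$\psi(t)\to\pm\psi_\infty\ \text{ as }t\to\pm\infty,\qquad\psi_\infty=\log\frac{2+2^{-a}}{1+2^{1-a}}>0 .$$

If some letter occurs a different number of times in $w$ and $w'$, take its $c_\sigma$ large and the others zero.

Otherwise the words have equal length, and first differ at a position $i$ before the last. Take $c_{w_i}=4T$ and $c_\sigma=2T$ for the other letters. Start from log-odds $-3T-\sum_{j<i}c_{w_j}$. Up to $O(1)$, both runs are at most $-T$ before round $i$ and at least $T$ after it. At round $i$ they equal $T$ and $-T$. Their final log-odds therefore differ by $2\psi_\infty+o(1)$ as $T\to\infty$.

**Step 2: Products.** Eq. (1) is preserved by tensor products of kernels, marginals and priors. If $\sigma$ is read as $(\sigma,\sigma)$, the product of two learners has the product of their beliefs. By Step 1, some learner therefore has distinct beliefs $\theta(w)$ for all nonempty $w$ of length at most $k_0$.

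Take a large tensor power of this learner. Assign each tuple of hypotheses to the $w$ for which $\theta(w)$ is nearest to the tuple's empirical distribution. By the law of large numbers, after history $w$ almost all belief lies on tuples assigned to $w$. Repeat every column $M$ times, splitting the prior equally, and label the copies of these tuples in proportions close to $F(w)$. □

*Proof of Corollary 4.* Let $p_k=\mathbb P(h_0\in\cdot\mid\sigma_{-k+1},\ldots,\sigma_0)$. This bounded martingale converges in $L^1$, so some $W$ satisfies $\sup_{k\ge W}\mathbb E\|p_k-p_W\|_1\le\delta/2$.

Let $F(w)$ be the conditional law given the last $\min\{|w|,W\}$ observations, chosen arbitrarily for windows of probability zero. By stationarity, $F$ is within $\delta/2$ of the optimal filter in expectation at every round. It depends only on $[w]_W$, so Theorem 2 realizes it within $\delta/2$. □

*Proof of Corollary 5.* A yes/no rule has fading memory exactly when it is determined by some window. If it is a uniform limit of settling rules, rounding a close approximation shows that it is itself a settling rule. The displayed condition says precisely that the minimal automaton of a regular language settles. Now apply Theorem 2. □

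## 6 Conclusions

Once the learner's internal hypotheses and alternatives are free, the three interior parameters of GBT determine its range of behavior through one bit, namely whether $\kappa>1$. An empirical test of a particular $\epsilon$ must therefore constrain the cost matrix as well.

Our learners are large and use large costs, and we make no claim of efficiency. We have not classified the rules available with $\mathcal D=\Sigma$, with a marginal estimated from counts, or over unbounded time on the face $\epsilon_\theta=\infty$.
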